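# Discounted Queue Rewards Turn the Greenwave into a Standing Jam on Long Avenues

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep reinforcement learning (DRL) agents for traffic lights are commonly trained on discounted queue-length costs. Zhu, Liu, Borst and Walid use the discounted sum of squared queue lengths and report that a "greenwave" emerges. We ask what the *exact optimum* of this objective does on an avenue with $N$ intersections, when the discount horizon is $H=1/(1-\gamma)$. First, in the stochastic model, at every stabilizable load and for all sufficiently large $H$, every optimal policy keeps $\Omega(N+N^2/H)$ vehicles on the avenue. On a one-way avenue we prove a matching upper bound. A fixed-time greenwave keeps only $O(N)$ vehicles. Secondly, in the fluid model we determine the shape of the jam. For $1\ll H\ll N$, the queues form a linear ramp of height $\mu(N-n+1)/(2H)$ at intersection $n$, with $\mu$ in closed form. Thirdly, removing the squares from the cost shuts a long avenue down, whereas squaring cumulative queue lengths makes a greenwave exactly optimal in the fluid model.

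## I. Introduction

Adaptive traffic lights are a central component of intelligent transportation systems, and DRL is now a common way to design them. Zhu *et al.* [1], extending [2], train an agent to minimize the discounted sum of squared queue lengths. They observe greenwave patterns, support them by a fluid analysis of an avenue with cross streets, and read the agreement as evidence of scalability.

However, the objective that is trained differs from the objective that is analyzed. 1) The agent pays for squared queue lengths, while the analysis counts vehicles. 2) The agent discounts the future, while the analysis takes long-term averages. 3) The discount factor is fixed, while scalability concerns growing networks. This leads to a question that does not depend on the learning algorithm: *if training succeeded perfectly, would the resulting policy produce a greenwave on a long avenue?*

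In this paper, we show that it would produce a standing jam instead. The intuition is a balance of two prices. To send a vehicle from intersection $n$ to the exit, the controller must take green time from $N-n+1$ cross streets, at some price $\mu$ each. To leave the vehicle in a queue of length $X_n$ forever costs only about $2HX_n$ after discounting. Vehicles therefore accumulate until $2HX_n\approx\mu(N-n+1)$.

Our contributions are the following.

- In the stochastic model, an optimal policy holds $\Theta(N+N^2/H)$ vehicles on a one-way avenue. It is thus within a constant factor of the greenwave exactly when $H=\Omega(N)$. The lower bound also holds for the two-way model of [1].
- In the fluid model, we prove the price balance above, with the exact value of $\mu$ and an error bound that is uniform over the intersections.
- We examine two changes of reward. With a linear cost, only finitely many vehicles ever leave a long avenue. With squared cumulative queues, the fluid optimum is a greenwave for every $N$ and $H$.

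Section II reviews related works, and Section III describes the models. Section IV states the results, Section V evaluates them, and Section VI concludes. All proofs are in the appendix.

## II. Related Works

The closest works concern either conventional control rules or the objectives of reinforcement learning.

### A. Conventional Methods

Fluid analysis of coordinated lights on a one-way street goes back at least to Bavarez and Newell [3]. The appendix of [1] studies synchronized lights with switch-over times. Both use undiscounted performance measures.

Queues that grow in the upstream direction are known from back-pressure control [4], which underlies max-pressure signal control [5]. Bui *et al.* [6] showed that its total backlog can be quadratic in the route length. For exponential queues in tandem under back-pressure, Stolyar [7] proved that the queues stay bounded as $N\to\infty$ below load $1/4$ and diverge above it. These are the closest precedents for our ramp. They concern a prescribed myopic rule, rather than an optimal policy.

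### B. Reinforcement Learning Methods

Queue length is a standard reward for traffic lights [8]. The evidence that learned controllers form greenwaves is experimental [1], [2], [9].

Discounted and average-cost optima can differ [10], and general bounds on the difference involve mixing times [11]. Our starting inequality uses the averaging identity for discounted values [12], together with the familiar idea of treating a value function as a Lyapunov function [13], [14]. The price balance is analogous to the modified golden rule of optimal growth [15]. Cumulative queues are analogous to the echelon stocks of Clark and Scarf [16].

Unlike these works, we determine how the long-term behavior of the exact discounted optimum depends jointly on the network length and the horizon. To our knowledge, neither this scaling law nor the limiting profile was known. In contrast with [7], the build-up occurs at every positive load.

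## III. Model Description and Problem Formulation

The avenue has arrival rate $a>0$ and each cross street has arrival rate $b>0$, with $a+b<1$. As in [1], each light moves cyclically through *green*, *yellow*, *red* and *orange*. Green serves the avenue, red serves the cross street, and the other two states serve nobody.

### A. Stochastic Model for Multiple Traffic Lights

Time is slotted. In the *one-way* model, intersection $n\in\{1,\dots,N\}$ has an avenue queue $X_n$ and a cross queue $Y_n$. The *two-way* model adds an opposite avenue flow and a second cross queue at each intersection. Every queue evolves by
$$Q(t+1)=\big(Q(t)-\mathbf 1\{\text{served in slot }t\}\big)^+ +A(t).$$

The first avenue queue in each direction is an *entry* queue. The arrivals $A(t)$ are Bernoulli($a$) at entry queues and Bernoulli($b$) at cross queues, all independent. The other avenue queues are *interior*. Their arrivals are the departures from the upstream queue in the same slot.

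The state $S(t)$ consists of all queues and lights. After observing it, the controller decides for each light whether it keeps its state in slot $t+1$ or advances by one step.

### B. Fluid Model

This is the one-way model in the appendix of [1], with uniform cross traffic. Fluid arrives at the constant rates $a$ and $b$, and travel times are zero. A served queue discharges at unit rate when it is nonempty, and at its inflow rate otherwise. The yellow and orange periods have fixed lengths with sum $\ell>0$. The controller chooses the nonnegative lengths of the green and red periods of each light.

### C. Objective Function for Optimization

Let $Z$ be the sum of the squares of all queue lengths. A policy is *optimal* if it minimizes
$$\mathbb E\sum_{t\ge0}\gamma^tZ(t)\quad\text{(stochastic model)},\qquad \int_0^\infty e^{-t/H}Z(t)\,dt\quad\text{(fluid model)}.$$
In the stochastic model we put $H=1/(1-\gamma)$.

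Queues grow at most linearly, so these costs are finite. Optimal policies exist in the stochastic model because the action set is finite. In the fluid model they exist by a diagonal argument, since the number of switching epochs in a bounded interval is bounded and the queues depend continuously on them.

We write $|X|$ and $|Y|$ for the total numbers of avenue and cross vehicles. The symbol $\langle f\rangle_T$ denotes the expected time average of $f$ over $[0,T)$.

## IV. Optimal Policies for Discounted Rewards

### A. Size of the Jam

**Theorem 1.** *In the stochastic model there are $\gamma_0<1$ and $c,C>0$, depending only on $a$ and $b$, such that the following hold for all $N\ge1$ and $\gamma\in[\gamma_0,1)$.*

1. *On a one-way or two-way avenue, every optimal policy satisfies, from every initial state,*
$$\liminf_{T\to\infty}\langle|X|\rangle_T\ge c\,(N+N^2/H).$$
2. *On a one-way avenue, every optimal policy satisfies, from every initial state,*
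$$\limsup_{T\to\infty}\langle|X|+|Y|\rangle_T\le C\,(N+N^2/H).$$
3. *On either avenue, a synchronized fixed-time plan started with empty queues satisfies $\langle|X|+|Y|\rangle_T\le\langle Z\rangle_T\le CN$.*

Since $Z\ge|X|^2/(2N)$, the optimal policy also loses on its own running cost. Its long-term average of $Z$ is $\Omega\big((1+N/H)^2\big)$ times that of the fixed-time greenwave.

### B. Shape of the Jam

Define
$$\mu=\begin{cases}\dfrac{9b^2\ell^2}{4(1-b)},&3a+b\le1,\\[3mm]\dfrac{2b^2(1-b)^2\ell^2}{3(1-a-b)^3},&3a+b\ge1,\end{cases}\qquad\qquad \rho_n=\frac{\mu\,(N-n+1)}{2H}.\tag{1}$$

**Theorem 2.** *In the fluid model there are $H_0$ and $C$, depending only on $a,b,\ell$, such that for all $N\ge1$ and $H\ge H_0$, every optimal policy satisfies, from every initial state,*
$$\limsup_{T\to\infty}\Big\langle\max_{n}|X_n-\rho_n|\Big\rangle_T\le C\Big(1+\sqrt{N/H}+N/H^{3/2}\Big).$$

Suppose that $H\to\infty$ and $N/H\to\infty$. The error is then negligible compared with the height $\rho_1$ of the ramp, and the avenue holds on average
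$$(1+o(1))\,\frac{\mu N^2}{4H}\tag{2}$$
vehicles. Almost every vehicle meets a long queue at almost every light. Travel times are zero here, so the jam is not caused by the time needed to reach the exit.

### C. Two Alternative Rewards

Removing the squares makes matters worse.

**Proposition 1.** *In either stochastic model, replace $Z$ by $|X|+|Y|$. If $\gamma\in(0,1)$ and $N>H/(b\gamma^3)$, then under every optimal policy the expected number of vehicles that ever leave the avenue is finite.*

The ramp disappears if each light is charged for all the avenue traffic that has yet to pass it.

**Proposition 2.** *In the fluid model, replace $Z$ by*
$$\sum_{n=1}^N\big[(X_1+\dots+X_n)^2+Y_n^2\big],$$
*and start with empty queues and all lights in the same state. For every $N$ and $H$, it is optimal for all lights to copy one optimal policy of an isolated intersection, which keeps $X_2=\dots=X_N=0$. If $H\ge H_0$, every optimal policy satisfies $\limsup_T\langle|X|\rangle_T\le C$, with $C$ independent of $N$ and $H$.*

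## V. Performance Evaluation

The table evaluates (1) and (2) for $\ell=2$ and $b=1/4$. No simulation is involved. The benchmark is the fluid greenwave in which all lights repeat the base cycle of Appendix E. That cycle has length $u_*$, and the avenue then holds $a(1-a)u_*/2$ vehicles on average, whatever $N$ is.

| $a$ | $\mu$ | Avenue vehicles, discounted optimum ($1\ll H\ll N$) | Avenue vehicles, greenwave |
|---|---|---|---|
| 0.10 | 0.75 | $0.1875\,N^2/H$ | 0.45 |
| 0.25 | 0.75 | $0.1875\,N^2/H$ | 0.375 |
| 0.50 | 6 | $1.5\,N^2/H$ | 1 |
| 0.65 | 93.75 | $23.4375\,N^2/H$ | 2.275 |

When $3a+b\le1$, the size of the jam does not depend on the avenue demand. Near saturation it grows like $(1-a-b)^{-3}$.

The jam gives the cross streets no lasting benefit. By Lemma 4, the benchmark already minimizes the long-term average of each $Y_n^2$ among all policies that carry the avenue's traffic.

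These results do not conflict with the experiments in [1]. Those use $\gamma=0.99$ and at most ten lights in a row, so that $N/H\le0.1$. The results do show that such experiments cannot be extrapolated to long avenues at a fixed discount factor.

## VI. Conclusion

We have studied the exact optimum of the discounted quadratic objective for traffic lights. On an avenue much longer than the horizon, it maintains a standing jam. We determined the order of this jam in the one-way stochastic model and its exact profile in the fluid model. A better learning algorithm cannot remove the jam by optimizing this objective more accurately, so the horizon or the reward has to change.

We have not computed $\gamma_0$ or $H_0$. A matching upper bound for two-way traffic, a stochastic version of Proposition 2, and the behavior of two-dimensional grids remain open.

## Appendix

Constants $c,C>0$ and $O(\cdot)$ terms depend only on $a,b,\ell$, unless stated otherwise. We increase $\gamma_0$ and $H_0$ finitely many times.

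### A. Comparison Inequality

In Appendices A–D, $\tau$ is an independent random time with $\mathbb P(\tau=j)=(1-\gamma)\gamma^{j-1}$ for $j\ge1$. Thus $\mathbb E\tau=H$ and $\mathbb E\tau^2\le2H^2$. A policy is optimal exactly when it minimizes $\mathbb EZ(\tau)$. For an initial state $s$, let
$$v(s)=\min_\sigma\mathbb E^\sigma_sZ(\tau),\qquad \Delta(s)=v(s)-\mathbb E_sZ(1).$$
The queues at time 1 do not depend on the policy. Hence $\Delta(s)\le\mathbb E_s^\sigma[Z(\tau)-Z(1)]$ for every policy $\sigma$, randomized or not.

**Lemma 1.** *Under every optimal policy, $\liminf_T\langle\Delta(S)\rangle_T\ge0$.*

*Proof.* Put $v_t=\mathbb Ev(S(t))$. The optimality principle gives $v_t=(1-\gamma)\mathbb EZ(t+1)+\gamma v_{t+1}$. Therefore $\mathbb E\Delta(S(t))=\gamma H(v_{t+1}-v_t)$. Sum over $t<T$ and use $v_T\ge0$. ∎

### B. Fixed-Time Plans

Fix integers $G,R$ such that $G>aU$ and $R>bU$, where $U=G+R+3$. This is possible because $a+b<1$.

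The comparison policies in Appendices B and C share the following opening. Each light advances to orange and waits there through slot 3, so no light is green in slots 1–3. All lights are then green in slot 4, yellow in slot 5 and red in slot 6.

From slot 7 on, time is divided into frames of $U$ slots. In each frame a light uses one of three patterns, chosen independently of the arrivals:

- *normal:* one orange, $G$ green, one yellow and $R+1$ red slots;
- *long:* one orange, $G+1$ green, one yellow and $R$ red slots;
- *idle:* $U$ red slots.

A light with an entry queue is never idle.

**Lemma 2.** *There is $C_0$ such that, for $\gamma\ge\gamma_0$ and any such policy, every entry or cross queue with $Q(0)=q$ satisfies*
$$\mathbb E[Q(\tau)^2-Q(1)^2]\le C_0-q.$$
*If $q=0$, then also $\sup_t\mathbb EQ(t)^2\le C_0$.*

*Proof.* Condition on the patterns. Let $W_t$ be the number of arrivals minus the number of service slots in $[0,t)$, and let $M_t=1+\max_{j\le t}(W_t-W_j)$. The queue recursion gives
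$$Q(t)\le\max\{q+W_t,M_t\}.$$

Let $\lambda\in\{a,b\}$ be the arrival rate and $\varepsilon=\min\{G/U-a,\,R/U-b\}$. Any $i$ consecutive slots contain at least $(\lambda+\varepsilon)i-C$ service slots. By Hoeffding's inequality, for $x\ge0$,
$$\mathbb P(W_t-W_{t-i}\ge C+x)\le e^{-2\varepsilon^2i-4\varepsilon x}.$$
Summing over $i$ gives $\sup_t\mathbb EM_t^2\le C$, which proves the second claim.

Next, $W_t\le M_t$, and $W_t\to-\infty$ in probability, uniformly over the patterns. Hence $\mathbb E\max\{W_t,-3\}$ is bounded and tends uniformly to $-3$. For $\gamma$ close to 1 we get $\mathbb E\max\{W_\tau,-3\}\le-2$, and so
$$\mathbb EQ(\tau)^2\le\mathbb E\big(q+\max\{W_\tau,-3\}\big)^2+\mathbb EM_\tau^2\le q^2-4q+C.$$
Finally, $Q(1)^2\ge q^2-2q$. ∎

**Lemma 3.** *(a) For an interior queue $Q$, the quantity $\max\{Q,1\}$ can increase only in a slot in which the upstream light is green and its own light is not. It then increases by at most one.*

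*(b) In a slot in which all lights are green, the sum of the squared interior queues of one direction increases by at most one.*

*Proof.* Part (a) follows from the recursion. For (b), put $e_n=\mathbf 1\{X_n>0\}$. Checking the four cases gives
$$(X_n-e_n+e_{n-1})^2-X_n^2\le e_{n-1}-e_n.$$
Now sum over $2\le n\le N$. ∎

If the queues start empty and every frame of every light is normal, then the interior queues never exceed one. Together with Lemma 2, this proves Theorem 1(3).

### C. Size of the Jam

*Proof of Theorem 1(2).* In each frame, draw $m$ independently and uniformly from $\{2,\dots,N\}$. Lights $n<m$ are normal and lights $n\ge m$ are long. If $N=1$, use normal frames.

Fix $n\ge2$ and put $x=X_n(1)$. By Lemma 3(a), $\max\{X_n,1\}$ never increases after time 1. In a frame with $m=n$, this queue has a service slot with no inflow. From then on it is at most $\max\{x-1,1\}$. Thus
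$$X_n(\tau)^2-x^2\le2-2x\,\mathbf 1\{m=n\text{ in some frame completed by }\tau\}.$$

For large $H$, at least $H/(2U)$ frames are completed by time $\tau$ with probability at least $1/4$. The event in the indicator therefore has probability at least $c\min\{1,H/N\}$, and it is independent of $x$. Use $x\ge X_n(0)-1$, and apply Lemma 2 to the remaining queues. This gives
$$\Delta(s)\le CN-c\min\{1,H/N\}\,(|X|+|Y|).$$
Lemma 1 completes the proof. ∎

*Proof of Theorem 1(1).* Let $\Lambda=\liminf_T\langle|X|\rangle_T$. We may assume that $\Lambda<\infty$. Below, $T\to\infty$ along a sequence that attains $\Lambda$.

**Step 1: properties of the optimal trajectory.** The quantity $\mathbb E|X(t)|$ changes by at most 2 per slot. Since its averages along the sequence are bounded, $\mathbb E|X(T)|=o(T)$. Each avenue queue therefore discharges at least $aT-o(T)$ vehicles in expectation by time $T$. A discharge requires a green light and a nonempty queue, so
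$$\Lambda\ge aN,\qquad \langle\mathbf 1\{\text{light }n\text{ is green}\}\rangle_T\ge a-o(1).\tag{3}$$

A light that is green in slot $t$ cannot be red in slot $t+1$. Each of its cross queues thus satisfies
$$\min\{Y(t+2),2\}\ge A(t+1)+A(t)\,\mathbf 1\{\text{green in slot }t\}.$$
The arrival $A(t)$ is independent of the light in slot $t$. Hence
$$\langle\min\{Y,2\}\rangle_T\ge b+ab-o(1).\tag{4}$$

**Step 2: a policy that closes the middle of the avenue.** Let $k$ be an integer with $H+1\le k\le N/4$. In each frame, draw $m$ independently and uniformly from $\{2,\dots,k\}$. Lights $n<m$ and $n>N+1-m$ are normal, and all others are idle. Call intersection $n$ *central* if $k<n\le N-k$, and *outer* otherwise.

The interior queues are constant from time 1 to time 4. By Lemma 3(b), the sum of their squares increases by at most 2 in slot 4. The central ones are constant from time 5 on.

For an outer interior queue $Q$, let $\nu$ count the frames begun before $\tau$ in which its upstream light is normal and its own light is idle. At most one value of $m$ has this effect. Given $\tau$, the count $\nu$ is therefore dominated by a Binomial$(\tau,1/(k-1))$ variable, so
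$$\mathbb E\nu\le H/(k-1)\le1,\qquad \mathbb E\nu^2\le3.$$
On $\{\tau\ge5\}$, Lemma 3(a) gives $Q(\tau)\le\max\{Q(5),1\}+G\nu$. Since $Q(5)\le Q(0)+2$,
$$Q(\tau)^2-Q(5)^2\le1+2G\nu\,(Q(0)+2)+G^2\nu^2.$$

By Lemma 2, each entry queue and each outer cross queue contributes at most $C_0$ to $\mathbb E[Z(\tau)-Z(1)]$.

For a central cross queue, we claim that, when $\gamma\ge\gamma_0$,
$$\mathbb E[Y(\tau)^2-Y(1)^2]\le b+\tfrac12ab-\mathbb E\min\{Y(1),2\}.\tag{5}$$
If $Y(0)\ge C_0+2$, this follows from Lemma 2. Only finitely many initial states of the queue and its light remain. In each of them the queue is served in every slot from slot 6 on. It is therefore bounded, and eventually $Y(t)=A(t-1)$ almost surely. Thus $\mathbb EY(\tau)^2\to b$ as $\gamma\to1$. Since $Y(1)^2\ge\min\{Y(1),2\}$, claim (5) follows.

Adding all contributions, we obtain a constant $C_1=C_1(a,b)$ such that
$$\Delta(s)\le C_1k+\frac{2GH}{k-1}|X|+\sum_{Y\text{ central}}\Big(b+\tfrac12ab-\mathbb E_s\min\{Y(1),2\}\Big).\tag{6}$$

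**Step 3: averaging.** There are at least $N/2$ central cross queues. Average (6) along the optimal trajectory, and use Lemma 1 and (4):
$$0\le C_1k+\frac{2GH}{k-1}\Lambda-\frac{abN}{4}.$$
Put $\eta=\min\{1/4,\,ab/(8C_1)\}$. If $N\ge3H/\eta$, take $k=\lfloor\eta N\rfloor$. Then $k-1\ge\eta N/3\ge H$, and
$$\Lambda\ge\frac{ab\,\eta}{48G}\cdot\frac{N^2}{H}.$$
If $N<3H/\eta$, then $N^2/H\le3N/\eta$. In both cases, combining with $\Lambda\ge aN$ from (3) proves the claim. ∎

### D. Linear Cost

*Proof of Proposition 1.* Let $p\in\{1,2\}$ be the number of directions. Under the optimal policy, let $F(t)$ be the expected number of avenue exits before time $t$, and let $g_n(t)$ be the probability that light $n$ is green in slot $t$.

From time $t$ on, compare with the policy that advances every light to red and keeps it there, using the same arrivals. Under this policy each light is red from slot $t+3$ on, and also whenever it is red under the optimal policy. Its cross queues are therefore never longer.

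For $j\ge4$, a cross queue is strictly shorter at time $t+j$ if it has an arrival in slot $t+j-2$ while the optimal light is green. Indeed, only the comparison policy serves it in the next slot. On the avenue, the comparison policy holds at most $F(t+j)-F(t)$ additional vehicles in expectation. Optimality gives
$$pb\sum_{n}\sum_{j\ge4}\mathbb P(\tau=j)\,g_n(t+j-2)\le\sum_{j\ge1}\mathbb P(\tau=j)\,[F(t+j)-F(t)].$$

Sum over $t<T$. Since $\mathbb P(\tau\ge4)=\gamma^3$ and $\mathbb E\tau^2<\infty$,
$$pb\gamma^3\sum_n\sum_{t<T}g_n(t)\le HF(T)+C',$$
with $C'$ independent of $T$. Every exiting vehicle that was not present initially has passed every light. Hence $F(T)\le|X(0)|+p\sum_{t<T}g_n(t)$ for each $n$. It follows that $(b\gamma^3N-H)F(T)$ is bounded above. ∎

### E. The Price of Green Time

We now turn to the fluid model. A *cycle* $(r,u)$ has length $u$ and consists of orange, green for time $r-\ell$, yellow, and red for time $u-r$. It is *clearing* if $r\le(1-b)u$. A cross queue that starts a clearing cycle empty also ends it empty, and over that cycle
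$$\int Y^2\,dt=\kappa r^3,\qquad\kappa=\frac{b^2}{3(1-b)}.$$

Define the *base cycle* $(r_*,u_*)$ and its average cross cost $g$ by
$$r_*=\ell\max\Big\{\frac32,\frac{1-b}{1-a-b}\Big\},\qquad u_*=\frac{r_*-\ell}{a},\qquad g=\frac{\kappa r_*^3}{u_*}.$$
If $3a+b<1$, then $r_*=3\ell/2<(1-b)u_*$. Otherwise $r_*=(1-b)u_*$. In both cases the base cycle is clearing, and (1) reads
$$\mu\ell=2\kappa r_*^3.\tag{7}$$

**Lemma 4.** *For any control of one light and any initial state, let $\Gamma(T)$ be the green time in $[0,T]$. Then*
$$\int_0^T\min\{Y^2,\mu\}\,dt\ge gT+\mu\,(\Gamma(T)-aT)-C.$$

*Proof.* Put $\theta=\mu a-g$. By (7),
$$\theta=\frac{\mu(r_*-3\ell/2)}{u_*},\qquad (1-b)\mu-b^2r_*^2=\frac{(1-b)\mu(r_*-3\ell/2)}{r_*}.$$
Either $r_*=3\ell/2$ or $r_*=(1-b)u_*$, so $\theta=(1-b)\mu-b^2r_*^2\ge0$. Define
$$f(y)=\min\{y^2,\mu\}+\theta,\qquad \Phi(y)=\frac1{1-b}\int_0^{\min\{y,\sqrt\mu\}}f(z)\,dz,$$
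and let $I(t)=f(Y(t))+\frac{d}{dt}\Phi(Y(t))$. During red periods, $I\ge0$.

At time $z$ after the start of a non-red period, $Y\ge bz$ and $Y$ increases at rate $b$. If $Y\ge\sqrt\mu$, then $I\ge\mu$. Otherwise,
$$I=\frac{Y^2+\theta}{1-b}=\mu+\frac{Y^2-b^2r_*^2}{1-b}.$$
In both cases $I-\mu\ge-b^2(r_*^2-z^2)^+/(1-b)$. By (7), the integral of $I-\mu$ over the period is at least $-\mu\ell$.

A complete non-red period lasts $\ell$ longer than its green part. The integral of $I$ over it is therefore at least $\mu$ times its green time. There are at most two incomplete periods, so $\int_0^TI\,dt\ge\mu\Gamma(T)-2\mu\ell$. Since $\Phi$ is bounded, the lemma follows. ∎

The next lemma shows that green time can be both added and removed at the price $\mu$.

**Lemma 5.** *Let $k$ be a sufficiently large integer and $K=ku_*$. For each $\xi\in\{-1,0,1\}$ there is a block $B_\xi$ of duration $K$, made of identical clearing cycles of length at most $2u_*$, whose green time is $aK+\xi\ell$. From an empty cross queue, its average of $Y^2$ is*
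$$g+\xi\mu\ell/K+O(k^{-2}).$$

*Proof.* If $3a+b<1$, use $k$ cycles $(r_*+\xi\ell/k,\,u_*)$. They are clearing for large $k$ and have the required green time. Their total cost is $Kg+3\kappa r_*^2\xi\ell+O(1/k)$, and $3\kappa r_*^2=\mu$.

If $3a+b\ge1$, use $k-\xi$ cycles $((1-b)u,u)$ with $u=K/(k-\xi)$. Since $(1-a-b)u_*=\ell$, the green time is $(1-b)K-(k-\xi)\ell=aK+\xi\ell$. The total cost is
$$Kg\,\frac{k^2}{(k-\xi)^2}=Kg+2\xi u_*g+O(1/k),$$
and $2u_*g=\mu\ell$ by (7). ∎

### F. Shape of the Jam

Here $\tau$ is exponential with mean $H$, and $\Delta(s)=\min_\sigma\mathbb E_s^\sigma Z(\tau)-Z(s)$. Put
$$d=\max_n|X_n-\rho_n|,\qquad\varphi(d)=d\min\{d,\sqrt H\}.$$

**Lemma 6.** *For $H\ge H_0$, every $N$ and every state $s$,*
$$\Delta(s)\le-c\,\varphi(d)+C(1+N/H)+\sum_{n}\big(g-\min\{Y_n^2,\mu\}\big).$$

*Proof.* Queue lengths without a time argument refer to $s$. Choose $m$ and $\xi\in\{-1,1\}$ with $X_m=\rho_m+\xi d$. Set
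$$k=\lceil\sqrt H\rceil,\quad K=ku_*,\quad\nu=\lfloor d/\ell\rfloor,$$
$$w=\ell+\sqrt{2\mu},\quad y_0=2u_*+w,\quad t_0=\frac{\ell+y_0}{1-b}.$$

Use the following policy. Every light moves to red without any further green time, which takes at most $\ell$, and stays red until $t_0$. Afterwards, lights $n<m$ repeat $B_0$. Lights $n\ge m$ run $B_\xi$ exactly $\nu$ times and then repeat $B_0$.

Let $j(t)$ be the smaller of $\nu$ and the number of blocks completed by time $t$. Put $h=\ell\,\mathbb Ej(\tau)$.

**Avenue queues.** If $n\notin\{1,m\}$, lights $n-1$ and $n$ have the same green periods, so $X_n(t)$ does not increase.

Let $\Gamma_n(t)$ be the cumulative green time of light $n$, and let $\Gamma_0(t)=at$. By Lemma 5, uniformly in $t$,
$$\Gamma_n(t)=at+\xi\ell j(t)\mathbf 1\{n\ge m\}+O(1).$$
The inflow to queue $n$ over any interval is at most the increment of $\Gamma_{n-1}$. With $W_n=\Gamma_{n-1}-\Gamma_n$, considering the last time at which the queue was empty gives
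$$X_n(t)\le\max\Big\{X_n+W_n(t),\ \sup_{z\le t}\,[W_n(t)-W_n(z)]\Big\}.$$

Since $\ell j(t)\le d$, the number $X_m-\xi\ell j(t)$ lies between $X_m$ and $\rho_m$, and hence in $[0,\rho_1+d]$. The last display therefore gives $X_m(t)\le X_m-\xi\ell j(t)+C$. If $m\ne1$, it also gives $X_1(t)\le X_1+C$, where $X_1\le\rho_1+d$. Moreover,
$$(X_m-\xi\ell j)^2-X_m^2=-2\xi\rho_m\ell j-2d\ell j+(\ell j)^2\le-2\xi\rho_m\ell j-d\ell j.$$
Consequently,
$$\sum_n\big(\mathbb EX_n(\tau)^2-X_n^2\big)\le-2\xi\rho_mh-dh+C(1+d+N/H).\tag{8}$$

**Cross queues.** Let $Y_n^0(t)$ be zero up to time $t_0$ and evolve as the cross queue of light $n$ afterwards. Then $Y_n^0\le2u_*$, and
$$Y_n(t)\le Y_n+\ell\quad(t\le t_0),\qquad Y_n(t)\le(Y_n-y_0)^++Y_n^0(t)\quad(t\ge t_0).$$
We claim that, for $H\ge8t_0$,
$$\mathbb EY_n(\tau)^2-Y_n^2\le\mathbb EY_n^0(\tau)^2-\min\{Y_n^2,\mu\}+C/H.\tag{9}$$
If $Y_n\le y_0$, this follows from $\mathbb P(\tau<t_0)\le t_0/H$. If $Y_n>y_0$, then $Y_n(t)^2-Y_n^2$ is at most $3wY_n$ before $t_0$ and at most $-wY_n$ afterwards. Its expectation at $\tau$ is then at most $-wY_n/2\le-\mu$, which again gives (9).

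Now replace $(Y_n^0)^2$ on each cycle by its average over that cycle. The difference has a bounded primitive, so integration by parts shows that the expectation at $\tau$ changes by $O(1/H)$. Also,
$$\mathbb P(t_0<\tau\le t_0+\nu K)=\frac1H\,\mathbb E\min\{(\tau-t_0)^+,\nu K\}=\frac KH\big(\mathbb Ej(\tau)+O(1)\big).$$
Lemma 5 and $k^{-2}\le1/H$ now yield
$$\mathbb EY_n^0(\tau)^2\le g+\frac{\xi\mu h}{H}\mathbf 1\{n\ge m\}+\frac CH.\tag{10}$$

**Cancellation.** Summed over $n$, the middle term of (10) equals $\xi\mu h(N-m+1)/H=2\xi\rho_mh$. This cancels the first term on the right of (8). Hence
$$\Delta(s)\le-dh+C(1+d+N/H)+\sum_n\big(g-\min\{Y_n^2,\mu\}\big).$$
With probability $1/e$ we have $\tau\ge H$. For large $H$, at least $c\sqrt H$ blocks are then complete. Thus $h\ge c\min\{d,\sqrt H\}-\ell$, and $-dh\le-c\varphi(d)+\ell d$. If $H_0$ is large enough, the terms linear in $d$ total at most $\frac c2\varphi(d)+C$. This proves the lemma. ∎

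*Proof of Theorem 2.* Along an optimal trajectory, let $v(t)=\mathbb EZ(t+\tau)$. Every tail of an optimal policy is optimal. Therefore, for almost every $t$,
$$Hv'(t)=v(t)-Z(t)=\Delta(S(t)).$$
Integrate Lemma 6 over $[0,T]$, and apply Lemma 4 with $\Gamma_n(T)\ge aT-|X(T)|$. We obtain
$$c\int_0^T\varphi(d(t))\,dt\le C(1+N/H)\,T+CN+Hv(0)+\big[\mu N|X(T)|-Hv(T)\big].$$

The total $|X|$ decreases at rate at most one. By Jensen's inequality, $v(T)\ge\big((|X(T)|-H)^+\big)^2/N$. The bracket is thus bounded above uniformly in $T$, and
$$\limsup_T\langle\varphi(d)\rangle_T\le C(1+N/H).$$
Finally, $d\le\sqrt{\varphi(d)}+\varphi(d)/\sqrt H$. Another application of Jensen's inequality proves the theorem. ∎

### G. Optimality of the Greenwave for Cumulative Queues

*Proof of Proposition 2.* The cumulative queue $E_n=X_1+\dots+X_n$ is nonnegative and receives fluid at rate $a$. It loses fluid only through light $n$, at rate at most one during green periods. Hence
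$$E_n(t)\ge\sup_{z\le t}\big[a(t-z)-\Gamma_n(t)+\Gamma_n(z)\big]=:\widehat X_n(t).$$
Here $\widehat X_n$ is the avenue queue of an isolated intersection that uses the signals of light $n$. The discounted cost of $E_n^2+Y_n^2$ is therefore at least the optimal cost $V_1$ of an isolated intersection. So every policy costs at least $NV_1$.

If all lights copy one optimal policy of the isolated intersection, the interior queues stay empty and the cost equals $NV_1$.

Under any optimal policy, equality must then hold for every $n$. In particular, $|X|=E_N=\widehat X_N$, and light $N$ follows an optimal policy of the isolated intersection. Theorem 2 with $N=1$ gives the stated bound. ∎
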